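# The largest uniform improvement of the iterative Bayes estimate under triangle prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun (2012) estimated a success probability $p$ by moving the mode of a triangle prior until it equals the posterior mean. After one successful trial this gives the Golden Ratio estimate $1/\phi$. We determine how far this estimator can be improved under quadratic loss. For the binomial model $B(n,p)$ it is admissible when $n=1,2$ and inadmissible for all sufficiently large $n$. The largest reduction of risk that holds simultaneously for all $p$ is asymptotic to $C_*n^{-7/2}$, where $0<C_*<\infty$ is given by a variational formula. For every negative binomial model with an integer number of failures, including the geometric model, the estimator is inadmissible and can be improved by changing finitely many values. The obstruction to admissibility comes from branch points of the estimate as a function of a complex number of successes. The proof gives no numerical threshold for $n$.

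## 1. Introduction

Let $X\sim B(n,p)$, and let $R(p,\delta)=E_p(\delta(X)-p)^2$ be the risk of an estimator $\delta$. The MLE $X/n$ and the Bayes estimators under Beta priors are admissible: their risk cannot be lowered at one value of $p$ without being raised at another (Lehmann and Casella, 1998).

Sun (2012) introduced a different estimator, starting from the triangle prior with density

$$2\min\Big\{\frac p\alpha,\frac{1-p}{1-\alpha}\Big\},\qquad 0<p<1. \tag{1}$$

The iterative Bayes estimate $\hat p_{IB}(x)$ is the value of the mode $\alpha$ that equals the posterior mean given $X=x$. Sun showed that it is unique, lies between $\frac{x+1}{n+3}$ and $\frac{x+2}{n+3}$, and equals $1/\phi\approx0.618$ for $n=x=1$. The same construction applies to the negative binomial model.

Each value of $\hat p_{IB}$ is a posterior mean, but the prior changes with $x$, so the usual proof of admissibility does not apply. This raises the following question:

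*Can the iterative Bayes estimator be improved for all $p$ at once, and if so, by how much?*

We measure the possible improvement by

$$G_n=\max_\delta\ \min_{0\le p\le1}\,[R(p,\hat p_{IB})-R(p,\delta)]. \tag{2}$$

This is the quantity underlying $\varepsilon$-admissibility; see Yano and Komaki (2017).

Johnson (1971) described the admissible binomial estimators in terms of Bayes rules, and Skibinsky and Rukhin (1989) related that description to moment problems. Admissibility can depend on $n$: Brown et al. (1992) proved that the MLE of the binomial variance is admissible exactly for $n\le5$. Nguyen et al. (2026) compared risks when a Beta prior is fitted to a single binomial observation by marginal likelihood. These results do not decide the question for $\hat p_{IB}$, and we know of no earlier result on its admissibility. We use the moment viewpoint, together with the idea of Brown (1971) and Johnstone (1984) of controlling an excess Bayes risk by a quadratic form.

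The paper is arranged as follows. Section 2 extends the iterative Bayes equation to real $x$ and derives a uniform expansion of its solution. Section 3 proves that neither the negative binomial estimates nor the Poisson limits of the binomial estimates come from a single prior. Section 4 gives the main results: $G_n\sim C_*n^{-7/2}$ with $0<C_*<\infty$, and inadmissibility in the negative binomial model. Section 5 contains concluding remarks. The asymptotic formula is proved in the Appendix.

## 2. Iterative Bayes equation

For real $x>-2$ and integer $y\ge0$, put $f(p)=p^x(1-p)^y$ and

$$\begin{aligned}
F_y(x,\tau)&=\int_0^1(p-\tau)\min\Big\{\frac p\tau,\frac{1-p}{1-\tau}\Big\}f(p)\,dp,&&0<\tau<1,\\
F_\infty(x,\lambda)&=\int_0^\infty(t-\lambda)\min\Big\{\frac t\lambda,1\Big\}t^xe^{-t}\,dt,&&\lambda>0.
\end{aligned}\tag{3}$$

We have

$$\frac{\partial F_y}{\partial\tau}=-\frac1{\tau^2}\int_0^\tau p^2f\,dp-\frac1{(1-\tau)^2}\int_\tau^1(1-p)^2f\,dp<0,$$

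and $F_y$ decreases from $\int_0^1p(1-p)f\,dp$ to the negative of this number. Similarly $\partial F_\infty/\partial\lambda<0$, and $F_\infty$ decreases from $\Gamma(x+2)$ to $-\Gamma(x+2)$. Hence for each $y\in\{0,1,\dots,\infty\}$ there is a unique root $g_y(x)$. By the implicit function theorem, $g_y$ is positive and real analytic on $(-2,\infty)$.

In the binomial model we write $y=n-x$ and $\tau_x=\hat p_{IB}(x)=g_{n-x}(x)$. By symmetry $\tau_x+\tau_{n-x}=1$. We also write $\lambda(x)=g_\infty(x)$.

For $x>-1$, the identities $(1-\tau)p-\tau(1-p)=p-\tau$ and $t/\lambda=1+(t-\lambda)/\lambda$ give

$$(1-\tau)F_y=\int_0^1(p-\tau)(1-p)f\,dp+\frac1\tau\int_0^\tau(p-\tau)^2f\,dp, \tag{4}$$

$$\tau F_y=\int_0^1(p-\tau)pf\,dp-\frac1{1-\tau}\int_\tau^1(p-\tau)^2f\,dp, \tag{5}$$

$$F_\infty=\Gamma(x+1)(x+1-\lambda)+\frac1\lambda\int_0^\lambda(t-\lambda)^2t^xe^{-t}\,dt. \tag{6}$$

In particular, (4) and (5) recover Sun's bounds

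$$\frac{x+1}{n+3}<\tau_x<\frac{x+2}{n+3}. \tag{7}$$

By dominated convergence, $n^{x+2}F_{n-x}(x,\lambda/n)\to F_\infty(x,\lambda)$. Monotonicity in $\lambda$ then gives

$$n\tau_x\to\lambda(x)\qquad(n\to\infty,\ x\text{ fixed}). \tag{8}$$

Throughout the paper we use the notation

$$\tilde x=x+\tfrac32,\quad \tilde y=y+\tfrac32,\quad \theta_x=\frac{\tilde x}{n+3},\quad v_x=\frac{\tilde x\tilde y}{n+3},\quad \kappa=\frac1{3\sqrt{2\pi}}.$$

Note that $\frac12\min(\tilde x,\tilde y)\le v_x\le\min(\tilde x,\tilde y)$.

**Theorem 1.** *Uniformly in $n\ge1$ and $x=0,\dots,n$,*

$$(n+3)\tau_x=\tilde x+\frac{\kappa(1-2\theta_x)}{\sqrt{v_x}}+O(v_x^{-1}). \tag{9}$$

*Consequently $\lambda(x)=\tilde x+\kappa\tilde x^{-1/2}+O(\tilde x^{-1})$ for integers $x\ge0$.*

**Proof.** By (7) we may assume that $v_x$ is large. Let $P\sim Beta(x+1,y+1)$, and put

$$\bar p=EP,\quad \bar q=1-\bar p,\quad d=\bar q-\bar p,\quad w=(n+3)\bar p\bar q,\quad D=(n+3)(\tau_x-\bar p).$$

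Since $(n+3)(\theta_x-\bar p)=d/2$, we have $|D|\le1$ and $w=v_x+O(1)$.

The variable $Z=(n+3)(P-\bar p)/\sqrt w$ has mean 0 and variance 1. Its density is proportional to $e^{\ell(z)}$, where

$$\ell(z)=x\log(1+\bar qz/\sqrt w)+y\log(1-\bar pz/\sqrt w).$$

Here $x=w/\bar q-1-\bar p$ and $y=w/\bar p-1-\bar q$. Taylor's formula gives, uniformly for $|z|\le w^{1/6}$,

$$e^{\ell(z)}=e^{-z^2/2}\Big[1+\frac{d(z^3-3z)}{3\sqrt w}+O\Big(\frac{1+z^6}w\Big)\Big].$$

Concavity and $\ell(0)=0$ imply $\ell(z)\le-w^{1/6}|z|/4$ on the rest of the support. Therefore

$$E|Z|=\sqrt{2/\pi}+O(w^{-1}),\qquad E(Z|Z|)=\frac{2d}3\sqrt{\frac2{\pi w}}+O(w^{-1}).$$

Using $2\min(a,b)=a+b-|a-b|$, the equation $F_y(x,\tau)=0$ becomes

$$2\tau(1-\tau)E(P-\tau)+(1-2\tau)E(P-\tau)^2=E[(P-\tau)|P-\tau|].$$

Divide by $\operatorname{Var}P=\bar p\bar q/(n+3)$. The left side becomes $d-2D+O(w^{-1})$. Since $z|z|$ has a Lipschitz derivative, the right side becomes $E(Z|Z|)-2Dw^{-1/2}E|Z|+O(w^{-1})$. Thus

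$$d-2D=\sqrt{\frac2{\pi w}}\Big(\frac{2d}3-2D\Big)+O(w^{-1}).$$

This gives first $2D=d+O(w^{-1/2})$, and then $D-d/2=\kappa d/\sqrt w+O(w^{-1})$. As $D-d/2=(n+3)\tau_x-\tilde x$, we obtain (9). The last assertion follows from (8). ∎

## 3. Nonexistence of a single prior

Fix $y\in\{0,1,\dots,\infty\}$ and write $g=g_y$. For the likelihoods $t^x(1-t)^y$ and $t^xe^{-t}$, the posterior means under one prior are ratios of consecutive moments of a positive measure. We show that $g(0),g(1),\dots$ are not such ratios. The proof compares $g$ near $x=\infty$ with $g$ near $x=-2$.

**Lemma 1.** *For some $A$, the function $g$ extends analytically to $\operatorname{Re}z\ge A$, and $g(z)=O(|z|)$ there.*

**Proof.** For finite $y$, substitute $\tau=1-c/x$ in (5). Then $x^{y+2}\tau F_y$ equals

$$\frac{y!\,x^{y+1}}{(x+2)\cdots(x+y+2)}\Big(c-\frac{(y+1)x}{x+y+3}\Big)-\frac1c\int_0^c(c-u)^2u^y(1-u/x)^x\,du.$$

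This is analytic in $(1/x,c)$ near $(0,\lambda(y))$. At $1/x=0$ it equals $-F_\infty(y,c)$ by (6), and so has a simple zero at $c=\lambda(y)$. By the implicit function theorem, $g$ is analytic and bounded near $z=\infty$.

For $y=\infty$, put $s=x+1$, $\lambda=s+c$ and $I(s,\lambda)=\Gamma(s)^{-1}\int_0^\lambda t^{s-1}e^{-t}dt$. Integration by parts in (6) gives

$$\frac{\lambda F_\infty}{\Gamma(s)}=-c(s+c)+(c^2+s)I(s,\lambda)+(c-1)\frac{\lambda^se^{-\lambda}}{\Gamma(s)}. \tag{10}$$

Let $s,c$ be complex, with $\operatorname{Re}s$ large and $|c|\le1$. Stirling's formula gives $t^{s-1}e^{-t}/\Gamma(s)=O(|s|^{-1/2})$ for $|t-s|\le1$. The upper incomplete gamma function satisfies

$$\Gamma(s,s)=s^{s-1}e^{-s}\big(\sqrt{\pi s/2}+O(1)\big)$$

as $s\to\infty$ in the right half-plane (Olver et al., 2010, (8.11.12)). Hence $I(s,\lambda)=\frac12+O(|s|^{-1/2})$, and (10) divided by $s$ is $\frac12-c+O(|s|^{-1/2})$.

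By Rouché's theorem there is exactly one zero $c(s)$ in the unit disc, and it is analytic in $s$. For real $s$ it is real, by uniqueness. So $s+c(s)$ is the required extension. ∎

**Lemma 2.** *The function $g$ has no meromorphic extension to $\operatorname{Re}z>-2$.*

**Proof.** *Step 1: the equation near $x=-2$.* Put $\epsilon=x+2$ and

$$c_k(\epsilon)=\frac{\epsilon(\epsilon-1)}{(\epsilon+k-1)(\epsilon+k)(\epsilon+k+1)}.$$

After cancellation, these functions are analytic for $\operatorname{Re}\epsilon>-1$, with $c_0(0)=1$, $c_1(0)=-\frac12$ and $c_k(0)=0$ for $k\ge2$. Termwise integration in (4) and (6) gives

$$\epsilon(1-\epsilon)(1-\tau)F_y=\frac{\Gamma(\epsilon+1)(y+1)!}{\Gamma(\epsilon+y+2)}\,[1-\epsilon+(\epsilon+y+1)\tau]-2\tau^\epsilon\sum_{k=0}^y\binom ykc_k(\epsilon)(-\tau)^k,$$

$$\epsilon(1-\epsilon)F_\infty=\Gamma(\epsilon+1)(1-\epsilon+\lambda)-2\lambda^\epsilon\sum_{k\ge0}\frac{c_k(\epsilon)}{k!}(-\lambda)^k.$$

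These hold for $\epsilon>1$, and hence for all $\epsilon>0$ by analyticity.

For each fixed $u$, (3) shows that $F_y(x,u)\to-\infty$ as $x\downarrow-2$. Thus $g(x)\to0$. For small $\epsilon>0$, the number $u=g(\epsilon-2)$ therefore satisfies

$$u^{-\epsilon}=K(\epsilon,u), \tag{11}$$

where $K$ is analytic near $(0,0)$, real for real arguments, and

$$K(0,u)=\frac{2+yu}{1+(y+1)u}\quad(y<\infty),\qquad K(0,u)=\frac{2+u}{1+u}\quad(y=\infty).$$

In both cases we can write

$$\log K(\epsilon,u)=h(\epsilon)-\beta uJ(\epsilon,u),$$

with $h,J$ analytic, $h(0)=\log2$, $J(0,0)=1$ and $\beta>0$. Explicitly, $\beta=1+y/2$ for finite $y$ and $\beta=\frac12$ for $y=\infty$. Also, (11) implies $g(\epsilon-2)\le(3/2)^{-1/\epsilon}$ for small $\epsilon>0$.

Set $\zeta=1/\epsilon$ and $w=\beta\zeta u$. Equation (11) yields

$$w\exp\Big\{-wJ\Big(\frac1\zeta,\frac w{\beta\zeta}\Big)\Big\}=\beta\zeta e^{-\zeta h(1/\zeta)}. \tag{12}$$

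As $\zeta\to\infty$ in the complex plane, the left side tends to $we^{-w}$, uniformly for bounded $w$. The right side is $c\zeta2^{-\zeta}(1+O(1/\zeta))$, where $c=\beta e^{-h'(0)}>0$.

*Step 2: identification of the branch.* For large $A'$, let

$$\Omega=\{\zeta:\ \operatorname{Re}\zeta>A',\ \ c|\zeta|2^{-\operatorname{Re}\zeta}<\tfrac14\}.$$

This set contains the ray $(A',\infty)$. It is connected, since each of its points is joined to the ray by a vertical segment in $\Omega$.

On $|w|=1$ we have $|we^{-w}|\ge1/e>\frac14$. By Rouché's theorem, (12) has exactly one root $w_*(\zeta)$ in the unit disc for each $\zeta\in\Omega$, and $w_*$ is analytic. By Step 1, it equals $\beta\zeta g(1/\zeta-2)$ for large real $\zeta$.

If $g$ were meromorphic in $\operatorname{Re}z>-2$, then $w_*$ would extend to a single-valued meromorphic function in $\operatorname{Re}\zeta>0$. We now find a closed curve in that half-plane along which $w_*$ changes its value.

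*Step 3: the closed curve.* We use the familiar branching of the Lambert function. Let $w_-<1<w_+$ be the positive roots of $we^{-w}=\frac18$. Let $w(s)$, $0\le s\le1$, be the upper semicircle from $w_-$ to $w_+$, and put

$$\xi(s)=\frac{w(s)-\log w(s)}{\log2}.$$

Then $\xi(0)=\xi(1)=3$. Since $w(s)\ne1$, it is a simple root of $we^{-w}=2^{-\xi(s)}$.

Put $t_j=(2\pi j+\pi/2)/\log2$ and $\zeta_j=\log_2(ct_j)+it_j$. Then $\operatorname{Re}\zeta_j\to\infty$ and

$$c\zeta_j2^{-\zeta_j}=\zeta_j/(it_j)\to1.$$

For large $j$, the closed curve $\zeta_j+\xi(s)$ therefore lies in the right half-plane and starts in $\Omega$. On this curve the two sides of (12) converge to $we^{-w}$ and $2^{-\xi(s)}$, uniformly in $s$ and in bounded $w$.

By compactness there is $0<\eta<\min(1-w_-,w_+-1)$ such that, for every $s$, the limiting equation has no other root in $|w-w(s)|\le\eta$. For large $j$, Rouché's theorem gives exactly one root of (12) in each of these discs. This root is simple and continuous in $s$, so it continues $w_*$ analytically along the curve. It starts inside the unit disc and ends outside it. This contradicts single-valuedness. ∎

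**Theorem 2.** *For every $y\in\{0,1,\dots,\infty\}$, the sequence*

$$m_0=1,\qquad m_k=g_y(0)g_y(1)\cdots g_y(k-1)$$

*is not the moment sequence of a positive measure on $[0,\infty)$.*

**Proof.** Suppose that $\mu$ has these moments, and put $M(z)=\int_{(0,\infty)}t^z\,d\mu(t)$. Then $M$ is analytic for $\operatorname{Re}z>0$, positive for $z>0$, and $M(k)=m_k$ for $k\ge1$.

Lemma 1 gives $m_k\le C^kk!$. Since $|M(z)|\le m_0+m_{\lceil\operatorname{Re}z\rceil}$, there is $C_1$ such that

$$|M(z)|+|M(z+1)|\le C_1^{\operatorname{Re}z}\,\Gamma(\operatorname{Re}z),\qquad\operatorname{Re}z\ge1.$$

Recall that $|\Gamma(a+ib)|\ge\Gamma(a)/\sqrt{\cosh\pi b}$ for $a\ge\frac12$ (Olver et al., 2010, (5.6.7)). Take $A$ in Lemma 1 to be a positive integer. The function

$$\frac{M(z+1)-g(z)M(z)}{C_1^z\,\Gamma(z)}$$

is analytic and $O(|z|e^{\pi|z|/2})$ in $\operatorname{Re}z\ge A$, and vanishes at the integers there.

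Carlson's theorem states that a function analytic and $O(e^{k|z|})$ in $\operatorname{Re}z\ge0$, with $k<\pi$, is zero if it vanishes at $0,1,2,\dots$ (Titchmarsh, 1939, §5.8). Hence $M(z+1)=g(z)M(z)$ for $\operatorname{Re}z\ge A$.

Let $x_0\le0$ be the infimum of the real $x$ for which $M(x)$ converges. By real analyticity, $M(x)=M(x+1)/g(x)$ for $x>\max(x_0,-2)$. If $x_0>-2$, this formula continues $M$ analytically across $x_0$.

That contradicts Landau's theorem, by which the Laplace transform of a positive measure is singular at its abscissa of convergence, if finite (Widder, 1941, Ch. II, Theorem 5b). Indeed, the part of $M$ over $(0,1]$ is such a transform, and the part over $(1,\infty)$ is entire.

Thus $x_0\le-2$. Then $M(z+1)/M(z)$ is a meromorphic extension of $g$ to $\operatorname{Re}z>-2$, contrary to Lemma 2. ∎

## 4. Improvement in binomial and negative binomial models

In (2) it is enough to consider estimators with values in $[0,1]$. For a finite positive measure $\Pi$ on $[0,1]$, let

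$$\Delta_n(\Pi)=\max_\delta\int[R(p,\hat p_{IB})-R(p,\delta)]\,d\Pi(p).$$

The integral is continuous, concave in $\delta$ and linear in $\Pi$. The estimators and the probability measures form compact convex sets. The minimax theorem therefore gives

$$G_n=\min\{\Delta_n(\Pi):\ \Pi\text{ is a probability measure}\}. \tag{13}$$

Write $m_x=\int p^x(1-p)^{n+1-x}d\Pi$ for $0\le x\le n+1$. The posterior mean is $m_{x+1}/(m_x+m_{x+1})$, so, with $0/0=0$,

$$\Delta_n(\Pi)=\sum_{x=0}^n\binom nx\frac{[(1-\tau_x)m_{x+1}-\tau_xm_x]^2}{m_x+m_{x+1}}. \tag{14}$$

The limit of this problem is a Poisson problem. Let $\mathcal M$ be the set of moment sequences $a=(a_x)_{x\ge0}$ of positive measures on $[0,\infty)$ such that $a_x/\Gamma(x+\frac32)\to1$. All terms of such a sequence are positive. Define

$$\mathcal E(a)=\sum_{x=0}^\infty\frac{[a_{x+1}-\lambda(x)a_x]^2}{x!\,a_x},\qquad C_*=\frac{16}\pi\inf_{a\in\mathcal M}\mathcal E(a). \tag{15}$$

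**Theorem 3.** *Let $X\sim B(n,p)$, and let the loss be quadratic.*

**(1).** *The infimum in (15) is attained, $0<C_*<\infty$, and*

$$\lim_{n\to\infty}n^{7/2}G_n=C_*.$$

**(2).** *The estimator $\hat p_{IB}$ is admissible for $n=1,2$ and inadmissible for all sufficiently large $n$.*

The proof is in the Appendix. Thus some estimator lowers the risk by at least $(C_*-o(1))n^{-7/2}$ at every $p\in[0,1]$, and no larger constant is possible.

In the negative binomial model no limit is needed. Let $r\ge1$ be an integer and

$$P(X=x)=\binom{x+r-1}xp^x(1-p)^r,\qquad x=0,1,\dots$$

The iterative Bayes estimate is $g_r(x)$. The case $r=1$ is the geometric model tabulated by Sun (2012).

Define a linear functional on polynomials by $L(p^k)=\prod_{j<k}g_r(j)$. By Hausdorff's theorem, if $L(p^i(1-p)^j)\ge0$ for all $i,j\ge0$, then $L$ is integration against a positive measure on $[0,1]$. Theorem 2 therefore gives $i,j$ with $L(p^i(1-p)^j)=-\eta<0$. The polynomial

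$$Q(p)=p^i(1-p)^j+\eta$$

satisfies $L(Q)=0$ and $Q\ge\eta$ on $[0,1]$.

The polynomials $1$ and $p^x(p-g_r(x))$, $x\ge0$, form a basis, and $L$ annihilates all but the first. Hence

$$Q(p)=\sum_x\binom{x+r-1}xh_x\,p^x(p-g_r(x))$$

with only finitely many $h_x\ne0$. For $\delta(x)=g_r(x)+th_x$ and small $t>0$,

$$R(p,\hat p_{IB})-R(p,\delta)=(1-p)^r\Big[2tQ(p)-t^2\sum_x\binom{x+r-1}xh_x^2p^x\Big]\ge t\eta(1-p)^r.$$

This proves the following result.

**Theorem 4.** *For every integer $r\ge1$, the iterative Bayes estimator in the model $NB(r,p)$ is inadmissible under quadratic loss. A change of finitely many of its values strictly lowers the risk at every $0\le p<1$.*

## 5. Discussion

The priors produced by Sun's iteration depend on the observation. Theorems 2 and 3 show that this dependence cannot be removed in the negative binomial model, or in the binomial model with large $n$. The Golden Ratio estimate for one trial remains admissible.

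The exponent has a simple meaning: $\frac72=2+\frac32$. The nearly optimal priors constructed in the Appendix are close to $Beta(\frac32,\frac32)$. Their posterior means must differ from $\hat p_{IB}$ by order $1/n$ at some bounded numbers of successes or failures. Such observations have marginal probability of order $n^{-3/2}$. The resulting uniform gain is very small compared with the risk, which has order $1/n$ at interior values of $p$.

We have not determined the first $n$ at which admissibility fails, or the numerical value of $C_*$.

## Appendix  Proof of Theorem 3

Throughout, $y=n-x$, and $\asymp$ denotes two-sided bounds uniform in $n$ and $x$. Put

$$\gamma_x=\frac{x!}{\Gamma(\tilde x)}=\tilde x^{-1/2}(1+O(\tilde x^{-1})),\qquad\text{so that}\qquad\gamma_{x+1}-\gamma_x=-\frac{\gamma_x}{2\tilde x}.$$

**1. Normalization.** For the $Beta(\frac32,\frac32)$ prior, the numbers $m_x$ are

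$$b_x=\frac8\pi\,\frac{\Gamma(x+\frac32)\Gamma(n-x+\frac52)}{\Gamma(n+4)}.$$

For a general $\Pi$, write $m_x=b_xU_x$. The total mass of $\Pi$ is the average of the $U_x$ with weights $\binom{n+1}xb_x$. These weights sum to 1 and are uniformly $O(1/n)$.

Define

$$1+\rho_x=\frac{\tau_x(1-\theta_x)}{\theta_x(1-\tau_x)},\qquad1+\sigma_x=\frac{\lambda(x)}{\tilde x}.$$

By (7), $\frac12<1+\rho_x<2$. By (8), $\rho_x\to\sigma_x$ for fixed $x$. Theorem 1 gives

$$\rho_x=\kappa(1-2\theta_x)v_x^{-3/2}+O(v_x^{-2}),\qquad\sigma_x=\kappa\tilde x^{-3/2}+O(\tilde x^{-2}). \tag{16}$$

Since $b_{x+1}=\theta_x(b_x+b_{x+1})$, formula (14) becomes

$$n^{7/2}\Delta_n(\Pi)=\sum_{x=0}^nT_x,\qquad T_x=\omega_x\frac{[U_{x+1}-(1+\rho_x)U_x]^2}{(1-\theta_x)U_x+\theta_xU_{x+1}}, \tag{17}$$

where

$$\omega_x=\frac{8n^{7/2}\theta_x^2(1-\tau_x)^2}{\pi(n+1)(n+2)\gamma_x\gamma_y}\asymp v_x^{5/2}.$$

If $\Pi$ is symmetric about $\frac12$, then $T_x=T_{n-x}$.

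For $a\in\mathcal M$, put $V_x=a_x/\Gamma(\tilde x)$ and $e_x=V_{x+1}-(1+\sigma_x)V_x$. Then

$$\mathcal E(a)=\sum_{x\ge0}\frac{\tilde x^2e_x^2}{\gamma_xV_x}.$$

This is finite exactly when $\sum\tilde x^{5/2}e_x^2<\infty$. If $U_x\to V_x$ for every fixed $x$, then

$$T_x\to\frac8\pi\,\frac{\tilde x^2e_x^2}{\gamma_xV_x}. \tag{18}$$

**2. The constant is finite.** Consider the measure $(\sqrt t-2\kappa)_+e^{-t}dt$. Since $4\kappa^2<1$, its moments are $a_x=\Gamma(\tilde x)-2\kappa\,x!+O(1)$. Thus

$$V_x=1-2\kappa\gamma_x+O(1/x!),$$

and $a\in\mathcal M$. Moreover $V_{x+1}-V_x=\kappa\tilde x^{-3/2}+O(\tilde x^{-5/2})$. By (16), $e_x=O(\tilde x^{-2})$, so $\mathcal E(a)<\infty$.

**3. Upper bound.** Fix any $a\in\mathcal M$ with $\mathcal E(a)<\infty$, and a measure $\mu$ with these moments. Constants in this part may depend on $a$. The $V_x$ are bounded above and away from zero. By (16) and the Cauchy–Schwarz inequality,

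$$|V_x-1|\le\sum_{j\ge x}(|e_j|+|\sigma_j|V_j)=O(\tilde x^{-1/2}). \tag{19}$$

Let $\Pi_n$ be the sum of two symmetric positive measures. The first is the image under $p=s/(s+t)$ of

$$\frac{8(s+t)^{n+1}}{\pi\,\Gamma(n+4)}\,d\mu(s)\,d\mu(t).$$

The second has density

$$\frac{16\kappa}{\pi\sqrt{n+3}}\big(\sqrt p+\sqrt{1-p}-1\big).$$

Evaluating the Beta integrals gives $U_x=V_xV_{y+1}+W_x$, where

$$W_x=2\kappa\sqrt{n+3}\,\big[\gamma_{n+2}(\gamma_x+\gamma_{y+1})-\gamma_x\gamma_{y+1}\big].$$

Since $0\le\sqrt p+\sqrt{1-p}-1\le\sqrt{p(1-p)}$, we have $0\le W_x\le2\kappa/\sqrt{n+3}$. Hence the $U_x$ are bounded above and away from zero, and $U_x\to V_x$ for fixed $x$. By (19) and the bound on the weights in part 1, the total mass of $\Pi_n$ tends to 1.

The second measure supplies the correction needed away from the endpoints. Using $1/\tilde x-1/\tilde y=(1-2\theta_x)/v_x$ and (16), we get

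$$\begin{aligned}
W_{x+1}-W_x&=\kappa\sqrt{n+3}\,\Big[\gamma_{n+2}\Big(\frac{\gamma_y}{\tilde y}-\frac{\gamma_x}{\tilde x}\Big)+\gamma_x\gamma_y\Big(\frac1{\tilde x}-\frac1{\tilde y}\Big)\Big]\\
&=\sigma_y-\sigma_x+\rho_x+O(v_x^{-2}).
\end{aligned}$$

Both $\rho_xW_x$ and $\rho_x\sigma_y$ are $O(v_x^{-2})$. It follows that

$$U_{x+1}-(1+\rho_x)U_x=e_xV_y-(1+\rho_x)V_xe_y+(1-V_xV_y)(\rho_x-\sigma_x+\sigma_y)+O(v_x^{-2}).$$

By (16) and (19), the third term is also $O(v_x^{-2})$. Therefore

$$T_x\le C\big(\tilde x^{5/2}e_x^2+\tilde y^{5/2}e_y^2+v_x^{-3/2}\big).$$

So $\sum_{x=k}^{n-k}T_x\to0$ as $k\to\infty$, uniformly in $n$. Together with (18) and symmetry, this gives $n^{7/2}\Delta_n(\Pi_n)\to\frac{16}\pi\mathcal E(a)$.

The functional $\Delta_n$ is homogeneous of degree one, so normalizing $\Pi_n$ does not change this limit. Apply (13) and take the infimum over $a$ to obtain

$$\limsup_{n\to\infty}n^{7/2}G_n\le C_*. \tag{20}$$

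**4. Lower bound.** Now let $\Pi_n$ attain the minimum in (13). As $\Delta_n$ is convex and invariant under $p\mapsto1-p$, we may take $\Pi_n$ symmetric. By (20) and part 2, the sums $\sum_xT_x$ are bounded.

We first prove that these priors cannot withdraw their mass from the endpoints. Put

$$H_x=\prod_{j<x}(1+\rho_j),\qquad u_x=\sqrt{U_x/H_x}.$$

By (16), $\sum_j|\rho_j|$ is bounded, so $H_x\asymp1$. Factor the numerator in (17) as a difference of squares, and use

$$\big(\sqrt{U_{x+1}}+\sqrt{(1+\rho_x)U_x}\big)^2\ge\tfrac12(U_x+U_{x+1}).$$

This gives $T_x\ge\frac12\omega_xH_{x+1}(u_{x+1}-u_x)^2$, and hence

$$\sum_{x=0}^nv_x^{5/2}(u_{x+1}-u_x)^2\le C.$$

For $k\le x,x'\le n+1-k$, the Cauchy–Schwarz inequality and (16) now give

$$|u_x-u_{x'}|\le C(k+1)^{-3/4},\qquad|H_x-H_{x'}|\le C(k+1)^{-1/2}.$$

The weighted average of the $U_x$ is 1, so some $U_x\le1$. Taking $k=0$ shows that all $U_x$ are uniformly bounded. Consequently

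$$|U_x-U_{x'}|\le C(k+1)^{-1/2},\qquad k\le x,x'\le n+1-k.$$

For fixed $k$, the indices outside this range have total weight tending to zero. Therefore

$$\limsup_{n\to\infty}|U_k-1|\le C(k+1)^{-1/2}. \tag{21}$$

Choose a subsequence along which $n^{7/2}G_n$ tends to its lower limit and each $U_x$ converges, say to $V_x$. By (21), $V_x\to1$ as $x\to\infty$. Put $a^*_x=\Gamma(\tilde x)V_x$.

Let $\mu_n$ be the image under $t=np/(1-p)$ of the measure $\frac\pi8n^{3/2}(1-p)^{n+1}d\Pi_n(p)$ on $[0,1)$. For fixed $x$ and $n\ge x$, along the subsequence,

$$\int t^x\,d\mu_n=\frac\pi8n^{x+3/2}b_xU_x\to a^*_x.$$

Bounded higher moments give tightness and uniform integrability of each power of $t$. So a weak limit of the $\mu_n$ has moments $a^*_x$, and $a^*\in\mathcal M$. By (18), symmetry and Fatou's lemma,

$$\liminf_{n\to\infty}n^{7/2}G_n\ge\frac{16}\pi\mathcal E(a^*)\ge C_*. \tag{22}$$

**5. Conclusion.** By (20) and (22), $n^{7/2}G_n\to C_*$ and $a^*$ attains the infimum in (15). If $C_*=0$, then $a^*_{x+1}=\lambda(x)a^*_x$ for all $x$. The products $\prod_{j<x}\lambda(j)=a^*_x/a^*_0$ would then form a moment sequence, contrary to Theorem 2. This proves (1), and with it inadmissibility for all large $n$.

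For $n=1,2$, (7) gives $0<\tau_0<\frac12$. Choose $c>0$ with $c/(n+2c)=\tau_0$. By symmetry, $\tau_x=(x+c)/(n+2c)$ for every $x$. This is the unique Bayes estimator under the $Beta(c,c)$ prior, so it is admissible. ∎
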